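# Instance-Optimal K-Means Seeding with Markov Chains That Do Not Mix

Claude

*Autonomous unpublished manuscript*

**Abstract**

K-MC² speeds up `k-means++` by replacing each $D^2$-sampling step with a Metropolis chain on $m$ uniform proposals. Its known guarantee requires every chain to mix, which takes assumptions on the data and chains far longer than those used in practice. We show that mixing is unnecessary. Let $R(s)$ be the expected error obtained by using *all* of $s$ uniform samples as centers. For every dataset, every $m$ and every $t>2k$, the expected error of $t$ centers drawn by K-MC² lies between
$$R(tm)\qquad\text{and}\qquad\Big(\sqrt{R((t-2k)m)}+6\sqrt{\phi^k_{OPT}}\Big)^2 .$$
With exactly $k$ centers and $m\ge3$, it is at most $5(\ln k+2)\phi^k_{OPT}+9R(\lfloor m/3\rfloor)$. After a pruning step, K-MC² is *instance-optimal*: up to constant factors in the expected error and in the number of points read, no algorithm that selects $k$ data points beats it on any dataset. This determines which datasets can be seeded from a sublinear number of points.

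## 1 Introduction

The standard way to initialize K-Means is the seeding step of `k-means++` (Arthur and Vassilvitskii, 2007). It is $\mathcal O(\log k)$-competitive on every input, but it scans the whole dataset once per center. Bachem, Lucic, Hassani, and Krause (2016a) avoid these scans with K-MC², which obtains each center from a Markov chain of length $m$ and never looks at the rest of the data.

Their analysis makes each chain close to $D^2$-sampling in total variation. It asks for $m$ of order $\alpha\beta\log(\beta k)$, where $\alpha$ measures the tails of the data and $\beta$ is the factor by which $k$ centers reduce the error of one. The bound therefore gets worse as the clusters become more distinct. It also leaves their experiments unexplained: on two of their datasets the estimate of $\alpha\beta$ exceeds 1600, yet chains of length 200 come within 7% of `k-means++`.

But does a chain have to mix to produce a good center? A region that one chain overlooks may be found by the next. The relevant resource might then be the total number of proposals. There is an obvious limit to what they can achieve, because no subset of the proposals has smaller error than all of them together. We show that K-MC² essentially attains this limit, although it keeps only one proposal in $m$ and never revises a choice.

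**Our Contributions.** We identify the exact law of a chain of any length (Theorem 1). We use it to bound the error of the unmodified algorithm on every dataset and for every chain length, both with extra centers (Theorem 2) and with exactly $k$ (Theorem 3). The number of proposals credited in Theorem 2 can be taken within one chain of the best possible. A pruning step then gives $k$ centers and matches a lower bound that holds dataset by dataset (Theorem 4). As consequences, balanced data need chains of length $\mathcal O(\log\beta)$, with no dependence on $\alpha$. Light-tailed continuous distributions in dimension at least three need only constant chain length.

## 2 Background & Related Work

**K-Means clustering.** Let $P$ be the uniform distribution on a multiset $\mathcal X$ of $n$ points in $\mathbb R^d$. Except in Theorem 4, $P$ may be any distribution with a finite second moment. We normalize the quantization error as
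$$\phi_C=\int \mathrm d(x,C)^2\,dP(x),$$
and write $\phi^k_{OPT}$ for its minimum over sets of $k$ centers. The parameters of Bachem et al. (2016a) are $\alpha=\max_{x}\mathrm d(x,\mu)^2/\phi^1_{OPT}$, where $\mu$ is the mean, and $\beta=\phi^1_{OPT}/\phi^k_{OPT}$.

**Random seeding.** Let $B(x,r)$ be the closed ball of radius $r$ around $x$, and let $p(x,r)$ be its mass. Using $s$ independent samples from $P$ as centers gives expected error
$$R(s)=\int\!\!\int_0^\infty (1-p(x,r))^s\,2r\,dr\,dP(x). \tag{1}$$
This formula defines a nonincreasing function for all real $s\ge1$.

**K-MC² seeding.** Algorithm 1 restates the method for $t$ centers. It draws at most $tm$ samples and evaluates $\mathcal O(t^2m)$ distances.

> **Algorithm 1** K-MC² (Bachem et al., 2016a)
> **Require:** number of centers $t$, chain length $m$
> 1. Draw $c_1\sim P$ and set $C_1=\{c_1\}$.
> 2. For $i=2,\dots,t$, with $w=\mathrm d(\cdot,C_{i-1})^2$:
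>    - Draw $x\sim P$.
>    - Repeat $m-1$ times: draw $y\sim P$ and $V\sim\mathrm{Unif}(0,1)$, and set $x\leftarrow y$ if $w(y)/V>w(x)$.
>    - Set $c_i=x$ and $C_i=C_{i-1}\cup\{c_i\}$.

**Related work.** Later accelerations of `k-means++` read the whole dataset at least once. These include AFK-MC² (Bachem et al., 2016b) and the rejection samplers of Cohen-Addad et al. (2020) and Shah, Agrawal, and Jaiswal (2025; 2026).

Known guarantees for clustering a uniform sample have an additive error that depends on the diameter (Mishra, Oblinger, and Pitt, 2001; Czumaj and Sohler, 2007), or they assume balanced clusters (Meyerson, O'Callaghan, and Plotkin, 2004; Huang, Jiang, and Lou, 2023) or separated ones (Carmel and Krauthgamer, 2026). Some reach a factor $1+\epsilon$ on their class of inputs. We aim for a constant factor with the right sample size on *each* input, in the random-order sense of Afshani, Barbay, and Chan (2017).

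Aggarwal, Deshpande, and Kannan (2009), Wei (2016), and Makarychev, Reddy, and Shan (2020) analyze exact $D^2$-sampling with extra centers. From the last paper we adapt the bound on covered clusters and the idea of a race between hits and misses. Theorem 3 uses the potential function from Dasgupta's (2013) account of `k-means++`.

Bhaskara, Vadgama, and Xu (2019) truncate the $D^2$ weights on purpose to handle outliers. Grunau and Rozhoň (2022) sample such truncated weights with a Metropolis chain that has uniform proposals. In our setting the truncation comes from the shortness of the chain, and no point is excluded from the error.

## 3 The Law of a Short Chain

Fix a set of centers $C$ and let $w=\mathrm d(\cdot,C)^2$. Draw independent proposals $y_1,\dots,y_m\sim P$ and give them *priorities* $\pi_l=w(y_l)/V_l$, with independent $V_l\sim\mathrm{Unif}(0,1)$. Let $M=\max_l\pi_l$. The first proposal with priority $M$ is the *winner*. This is priority sampling of one item (Ohlsson, 1998; Duffield, Lund, and Thorup, 2007).

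**Theorem 1.** *For every $m\ge1$, the last state of the chain in Algorithm 1 has the same law as the winner. Given $M=u>0$, the winner has density proportional to $w\,\mathbf 1[w\le u]$ with respect to $P$.*

The finite-time behavior of independence samplers is classical (Liu, 1996; Smith and Tierney, 1996), and the identity can also be derived from the transition formula in the latter work. Section A of the Appendix gives a short direct proof.

A short chain thus performs *exact* $D^2$-sampling on the points below a random cutoff $M$. We analyze those points much as one analyzes `k-means++`. A point stays far above the cutoff only if the proposals keep missing its neighborhood, and (1) measures the cost of that event.

## 4 Guarantees for K-MC² on Every Dataset

The output is a subset of at most $tm$ samples, so $\mathbb E[\phi_{C_t}]\ge R(tm)$. Our main result is a near converse.

**Theorem 2.** *For all integers $m,k\ge1$ and $1\le\Delta\le t-k$,*
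$$\sqrt{\mathbb E[\phi_{C_t}]}\le\sqrt{R\big((t-k-\Delta+1)m\big)}+\sqrt{18\,(1+k/\Delta)\,\phi^k_{OPT}}.$$

The proof is in Section B of the Appendix. The choice $\Delta=k$ gives the bound in the abstract. Up to the optimal error, K-MC² is as good as keeping every proposal of all but $2k$ of its chains. With no extra centers we have the following.

**Theorem 3.** *Let $m\ge3$, and let $D\le\infty$ be the diameter of the support of $P$. Then*
$$\mathbb E[\phi_{C_k}]\le5(\ln k+2)\,\phi^k_{OPT}+\min\Big\{9R(\lfloor m/3\rfloor),\ \frac{(\ln k+1)D^2}{m+1}\Big\}.$$

The proof is in Section C. The first term is the bound that Makarychev, Reddy, and Shan (2020) prove for `k-means++` itself. Since $D^2\le4\alpha\beta\,\phi^k_{OPT}$, chains of length $\mathcal O(\alpha\beta)$ are already $\mathcal O(\log k)$-competitive. This contains the approximation guarantee of Bachem et al. (2016a).

Theorem 3 credits only a single chain's worth of proposals, and Proposition 1 below shows that this is unavoidable. To obtain $k$ centers from a constant fraction of all samples, we oversample and prune.

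> **Algorithm 2** Pruned K-MC²
> **Require:** number of centers $k$, integer budget $s\ge k$
> 1. Run Algorithm 1 with $t=3k$ and $m=\lceil s/k\rceil$.
> 2. Draw $24s$ new samples. Weight each center by the number of samples closest to it.
> 3. Select at most $k$ of the weighted centers with a $\gamma$-approximation algorithm for K-Means.

The last line operates on $3k$ points, and a constant $\gamma$ is available in polynomial time (e.g., Mettu and Plaxton, 2004).

## 5 Analysis

**Instance optimality.** We compare Algorithm 2 with competitors that may be designed for one particular dataset.

**Theorem 4.** *Let $\mathcal X$ be any dataset and let $s\ge k$ be an integer.*

*(a) Algorithm 2 draws at most $30s$ samples. Its first two lines store $\mathcal O(k)$ points and evaluate $\mathcal O(sk)$ distances. Its expected error is $\mathcal O(\gamma)\big(\phi^k_{OPT}+R(s)\big)$.*

*(b) Let $s\le n/4$. Suppose an algorithm receives $\mathcal X$ in uniformly random order, reads $s$ adaptively chosen entries, and returns at most $k$ of the points it has read. Then its expected error is at least $\max\{\phi^k_{OPT},R(2s+1)/8\}$.*

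The proof is in Section D. Whatever expected error such a competitor achieves, Algorithm 2 with budget $2s+1$ achieves it up to a constant factor. In particular, a dataset has a constant-factor seeding from $\mathcal O(s)$ points if and only if $R(\mathcal O(s))=\mathcal O(\phi^k_{OPT})$.

**Tightness for the unmodified algorithm.** Theorem 2 with $\Delta=1$ credits $t-k$ chains, and Theorem 3 credits a third of one chain. Neither can be improved by much.

**Proposition 1.** *Fix $t\ge k\ge2$ and $\sigma>t-k+1$. There is no constant $K$ such that $\mathbb E[\phi_{C_t}]\le K(\phi^k_{OPT}+R(\sigma m))$ for all datasets and all $m$.*

**Natural assumptions.** Assumptions on the data now serve only to estimate $R$. We give two examples, proved along with Proposition 1 in Section E.

**Corollary 1.** *Suppose each cluster of an optimal solution has mass at least $b/k$, and $m\ge(\ln\beta)/b$. Then $\mathbb E[\phi_{C_{3k}}]\le64\,\phi^k_{OPT}$. Algorithm 2 with $s=(k+1)m$ is $\mathcal O(\gamma)$-competitive with $k$ centers.*

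**Corollary 2.** *Let $d\ge3$. Suppose $P$ has exponential tails and a nonzero absolutely continuous part. Then there are $m_P$ and $k_P$ such that $\mathbb E[\phi_{C_k}]\le81\,\phi^k_{OPT}$ for all $m\ge m_P$ and $k\ge k_P$.*

In Corollary 2 the proposals come from the generating distribution itself. The algorithm is unmodified, returns exactly $k$ centers, and runs in time $\mathcal O(k^2d)$ for fixed $P$ and $m=m_P$. Under similar assumptions on a sample of size $n$, the mixing analysis gives the ratio $\mathcal O(\log k)$ in time $\mathcal O(k^3d\log^2n\log k)$.

**Other distances.** Theorems 1–4 use Euclidean geometry only in Lemma 1. They hold in every finite metric space with $\phi^k_{OPT}$ doubled in the upper bounds. Applying them to the metric $\sqrt{\mathrm d}$ covers K-Median.

## 6 Comparison with Published Experiments

We ran no new experiments. Our bounds suggest comparing methods by the number of points they sample, and Table 2 of Bachem et al. (2016a) permits this. It includes HEURISTIC, which runs `k-means++` on a uniform subsample. For $k=200$ and the two datasets with the largest $\alpha$, the reported errors relative to `k-means++` are as follows.

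| Method | Points sampled | CSN | KDD |
|---|---|---|---|
| HEURISTIC | 10,000 | 29.22% | 9.55% |
| K-MC², $m=100$ | about 20,000 | 14.67% | 2.94% |
| HEURISTIC | 20,000 | 13.99% | 2.22% |

The first two rows use the same number of distance evaluations. The last two use the same number of samples, and their errors nearly agree. This is consistent with Theorem 2, although its constants are too large to imply it.

## 7 Conclusion

The error of K-MC² is governed by the optimal error and by the error of keeping all of its proposals, whether or not its chains mix. The same two quantities limit every method that selects centers among the points it reads. Our lower bound concerns expected error and does not cover methods that place centers elsewhere in $\mathbb R^d$. We also leave open whether $1+k/\Delta$ in Theorem 2 can be replaced by $\mathcal O(\log(2+k/\Delta))$, as it can for exact $D^2$-sampling.

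## A Proof of Theorem 1 and Three Lemmas

We use the notation of Section 3. Write $c$ for the winner and $\lambda(u)=\mathbb P[\pi_1\le u]$. On $\{\pi_1>0\}$, the pair $(y_1,\pi_1)$ has density $w(y)u^{-2}\mathbf 1[w(y)\le u]$ with respect to $dP(y)\,du$. Positive priorities are almost surely distinct. Hence, on $\{M>0\}$, the pair $(c,M)$ has density
$$m\,\lambda(u)^{m-1}u^{-2}\,w(y)\,\mathbf 1[w(y)\le u]. \tag{2}$$

*Proof of Theorem 1.* The second claim follows from (2). We prove the first by induction on $m$, the case $m=1$ being trivial.

Let $(c,M)$ be the winner and top priority of $m$ proposals, and let $(y,\pi)$ be one more proposal. The new winner is $y$ if $\pi>M$. A Metropolis step from $c$ moves to $y$ if $\pi>w(c)$. Since $w(c)\le M$, the two rules differ only on the event $w(c)<\pi\le M$, where the first returns $c$ and the second returns $y$.

Condition on this event and on $M$ and $\pi$, which are then positive. The density of $c$ is proportional to $w\mathbf 1[w<\pi]$, and that of $y$ is proportional to $w\mathbf 1[w\le\pi]$. These agree for all but countably many values of $\pi$. So the two rules produce the same law. □

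From now on we generate each center $c_i$, $i\ge2$, as a winner, and write $M_i$ for its priority. Let $\mathcal F_i$ denote the history through step $i$.

Integrating (2) shows that the winner has density $g(w(y))$ with respect to $P$, where $g(0)=\lambda(0)^{m-1}$ and, for $a>0$,
$$g(a)=a\int_a^\infty m\lambda(u)^{m-1}u^{-2}\,du=\int_0^1m\lambda(a/v)^{m-1}\,dv.$$
The first form shows that $g(a)/a$ is nonincreasing. The second shows that $g$ is nondecreasing.

**Lemma 1.** *Let $A$ be a set with $\mathbb P[c\in A]>0$, and let $\phi^*(A)=\min_z\int_A\mathrm d(x,z)^2dP(x)$. Then*
$$\mathbb E\Big[\int_A\mathrm d(x,C\cup\{c\})^2dP(x)\ \Big|\ c\in A\Big]\le5\phi^*(A).$$
*The same bound holds for the first center.*

*Proof.* For every $A'\subseteq A$, the variance identity gives
$$\iint_{A'\times A'}\mathrm d(x,y)^2\,dP\,dP=2P(A')\phi^*(A')\le2P(A')\phi^*(A). \tag{3}$$
Taking $A'=A$ settles the first center. (In a general metric, the triangle inequality gives the bound in (3) with 4 in place of 2.)

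Write $w_x=w(x)$, $g_x=g(w_x)$ and $\delta=\mathrm d(x,y)^2$. Suppose $w_x\le w_y$, so that $g_x\le g_y$. The triangle inequality gives $w_y\le4\max(w_x,\delta)$. If $w_x>0$, then
$$g_y\min(w_x,\delta)\le g_x\frac{w_y}{w_x}\min(w_x,\delta)\le4g_x\delta .$$
If $w_x=0$, the left side vanishes. Hence, for all $x$ and $y$,
$$g_y\min(w_x,\delta)+g_x\min(w_y,\delta)\le5\min(g_x,g_y)\,\delta .$$
Let $A_v=\{x\in A:g_x>v\}$. Symmetrizing and applying (3) yields
$$\iint_{A\times A}g_y\min(w_x,\delta)\,dP\,dP\le\frac52\int_0^\infty\!\!\iint_{A_v\times A_v}\delta\;dP\,dP\,dv\le5\phi^*(A)\int_Ag_x\,dP .$$
Divide by $\int_Ag_x\,dP=\mathbb P[c\in A]$. □

**Lemma 2.** *Let $\psi(u)=\int\min(w,u)\,dP$. If $\int_Kw\,dP\le G$ and $z>0$, then*
$$\mathbb P[c\in K,\ \psi(M)>zG]\le\frac1z\,\mathbb P[\psi(M)>zG].$$

*Proof.* If $G=0$, the left side is at most $\mathbb P[c\in K,M>0]$, which is zero by (2). If $zG\ge\sup\psi$, both sides vanish.

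Otherwise, let $u>0$ be the largest solution of $\psi(u)=zG$. The event $\psi(M)>zG$ is then the event $M>u$. By (2), the winner's density restricted to this event is $w\,g(u)/u$ where $w\le u$, and $g(w)$ where $w>u$. In both cases it lies between $\min(w,u)\,g(u)/u$ and $w\,g(u)/u$. So the left side is at most $G\,g(u)/u$, while $\mathbb P[M>u]\ge\psi(u)g(u)/u=zG\,g(u)/u$. □

**Lemma 3.** *Fix a set $A$ and $q\in[0,1]$. Suppose that some steps $i\ge2$ are declared live and given thresholds $u_i$, both as a function of $\mathcal F_{i-1}$. Suppose that a proposal $(y,\pi)$ of a live step satisfies $\mathbb P[y\in A,\pi>u_i\mid\mathcal F_{i-1}]\ge q$. Call a live step a blank if $M_i\le u_i$, and a hit if $M_i>u_i$ and $c_i\in A$. Then the probability that $j$ blanks occur before any hit is at most $(1-q)^{jm}$.*

*Proof.* Assume $q>0$. Condition on the history before a live step, and let $\lambda=\lambda(u_i)$, so that $\lambda\le1-q$. The step is a blank with probability $\lambda^m$. It is a blank or a hit whenever every proposal with priority above $u_i$ lies in $A$, which has probability at least $(\lambda+q)^m$.

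Given that the step is a blank or a hit, it is therefore a blank with probability at most $(\lambda/(\lambda+q))^m\le(1-q)^m$. Apply this successively to the first $j$ steps that are blanks or hits. □

## B Proof of Theorem 2

**Covered cells.** Partition the space into the $k$ Voronoi cells of an optimal solution. A cell is *covered* once it contains a center. A step is *wasted* if its center falls in a cell that is already covered.

When a cell $A$ is first covered, say in step $i$, record its cost $\int_A\mathrm d(x,C_i)^2dP$. Let $G_i$ be the sum of the costs recorded through step $i$, with $G_0=0$. Then $G_i$ is nondecreasing, does not change in wasted steps, and bounds the current cost of the covered cells. Put $\kappa=5\phi^k_{OPT}$. Each cell is recorded at most once, so Lemma 1 gives
$$\mathbb E[G_t\mid\mathcal F_i]\le G_i+\kappa\qquad(0\le i\le t). \tag{4}$$

**The cutoff.** Let $j=t-k-\Delta+1$. If all cells are covered at the end, set $M^*=\infty$. Otherwise at least $t-k+1=j+\Delta$ steps are wasted, and we let $M^*$ be the $(\Delta+1)$-th largest value of $M_i$ among the wasted steps. In that case at least $j$ steps have $M_i\le M^*$, and at least $\Delta+1$ wasted steps have $M_i\ge M^*$. Split
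$$\mathrm d(x,C_t)=\big(\mathrm d(x,C_t)-\sqrt{M^*}\big)_++\min\big(\mathrm d(x,C_t),\sqrt{M^*}\big). \tag{5}$$
We bound the second moment of each term, over both $x\sim P$ and the run of the algorithm.

**The part above the cutoff.** Fix $x$ and $r>0$. Apply Lemma 3 with $A=B(x,r)$. Declare step $i$ live if $\mathrm d(x,C_{i-1})>r$, and set $u_i=(\mathrm d(x,C_{i-1})-r)^2$. In a live step every $y\in A$ has $w(y)\ge u_i>0$, so its priority exceeds $u_i$ almost surely. We may therefore take $q=p(x,r)$.

Suppose the first term of (5) exceeds $r$. Then $M^*$ is finite, all steps $i\ge2$ are live with $u_i>M^*$, and none is a hit. So there are at least $j$ blanks, which has probability at most $(1-p(x,r))^{jm}$. By (1), the first term has second moment at most $R(jm)$.

**The part below the cutoff.** Let $\Psi=\int\min(\mathrm d(x,C_t)^2,M^*)\,dP$, and let $\psi_i$ be the function of Lemma 2 for the centers $C_{i-1}$. Fix $z\ge1$. Call step $i\ge2$ *large* if $\psi_i(M_i)>zG_{i-1}$. Lemma 2, with $K$ the union of the covered cells, gives
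$$\mathbb P[\,i\text{ is large and wasted}\mid\mathcal F_{i-1}]\le\tfrac1z\,\mathbb P[\,i\text{ is large}\mid\mathcal F_{i-1}]. \tag{6}$$

Let $\tau_a$ be the index of the $a$-th large step, and let $I_a$ indicate that this step exists and is wasted. For $a<b$,
$$\mathbb E[G_tI_aI_b]\le\mathbb E[(G_{\tau_b-1}+\kappa)I_aI_b]\le\tfrac1z\,\mathbb E[(G_t+\kappa)I_a].$$
The first inequality is (4) at time $\tau_b$, together with the fact that a wasted step leaves $G$ unchanged. For the second, sum (6) over the possible values $i$ of $\tau_b$ and use $G_{i-1}\le G_t$. This is valid because $\mathcal F_{i-1}$ determines $G_{i-1}$, the event that exactly $b-1$ large steps precede $i$, and on that event also $I_a$. Repeating both steps at time $\tau_a$ gives
$$\mathbb E[G_tI_aI_b]\le z^{-2}\,\mathbb E[G_t+2\kappa]\le3\kappa/z^2. \tag{7}$$

Now suppose $\Psi>zG_t$. Then some cell is uncovered, since otherwise $\Psi\le G_t$. Each wasted step with $M_i\ge M^*$ has $\psi_i(M_i)\ge\Psi>zG_{i-1}$, so at least $\Delta+1$ steps are both large and wasted. At most $k-1$ of the steps $i\ge2$ are not wasted. Hence $I_1+\dots+I_{k+\Delta}\ge\Delta+1$. Put $\theta=1+k/\Delta$. Counting pairs and using (7), we get
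$$\mathbb E\big[G_t\mathbf 1[\Psi>zG_t]\big]\le\frac{\binom{k+\Delta}2}{\binom{\Delta+1}2}\cdot\frac{3\kappa}{z^2}\le\frac{3\theta^2\kappa}{z^2}.$$
By (4), the left side is also at most $\kappa$ for every $z>0$.

Almost surely $\Psi=0$ whenever $G_t=0$. Otherwise some wasted step would have $G_{i-1}=0$ and $M_i>0$, which has probability zero by (2). Therefore
$$\mathbb E[\Psi]=\int_0^\infty\mathbb E\big[G_t\mathbf 1[\Psi>zG_t]\big]dz\le\kappa\int_0^\infty\min\Big(1,\frac{3\theta^2}{z^2}\Big)dz=2\sqrt3\,\theta\kappa\le18\,\theta\,\phi^k_{OPT}.$$
Minkowski's inequality applied to (5) completes the proof. □

## C Proof of Theorem 3

We keep the notation of Section B, with $t=k$. After step $i$, let $W_i$ be the number of wasted steps, $N_i=k-i+W_i$ the number of uncovered cells, and $U_i$ the total cost of these cells. Put $a_i=W_i/N_i$, with $0/0=0$. Then
$$0=a_1\le\dots\le a_k\le1,\qquad a_i-a_{i-1}\le\frac1{N_{i-1}}\le\frac1{k-i+1},\qquad a_kU_k=U_k .$$

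**One step.** Condition on $\mathcal F_{i-1}$ and $M_i$. Write $W=W_{i-1}$, $N=N_{i-1}$ and $w=\mathrm d(\cdot,C_{i-1})^2$. Let $e_i=w\mathbf 1[w>M_i]$. For each uncovered cell $A$ let $L_A=\int_A(w-e_i)\,dP$, and let $L=\sum_AL_A$. Set $L'=L_A$ if the step covers $A$, and $L'=0$ if it is wasted. Costs never increase, so
$$a_iU_i-a_{i-1}U_{i-1}\le\big[a_i(L-L')-a_{i-1}L\big]+(a_i-a_{i-1})\int e_i\,dP. \tag{8}$$

If $M_i=0$, the bracket vanishes. Otherwise let $Z=\int(w-e_i)\,dP\ge L$. By Theorem 1, the step is wasted with probability at most $G_{i-1}/Z$, and the bracket then equals $L/N$. The step covers $A$ with probability $L_A/Z$. For $N\ge2$, the covering outcomes contribute
$$\sum_A\frac{L_A}Z\,W\Big(\frac{L-L_A}{N-1}-\frac LN\Big)=\frac{W}{Z(N-1)}\Big(\frac{L^2}N-\sum_AL_A^2\Big)\le0$$
by the Cauchy–Schwarz inequality. For $N=1$ we have $W=0$, and they contribute nothing. So the bracket has conditional expectation at most $G_{i-1}/(k-i+1)$.

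Sum (8) over $i$, and use $\phi_{C_k}\le G_k+U_k$ and $\mathbb E[G_i]\le\kappa$. This gives
$$\mathbb E[\phi_{C_k}]\le5(\ln k+2)\phi^k_{OPT}+T,\qquad T=\mathbb E\sum_{i=2}^k(a_i-a_{i-1})\int e_i\,dP .$$

**The diameter bound on $T$.** An additional independent proposal $y$ can have $w(y)>M_i$ only if its priority is the strict maximum of $m+1$ exchangeable priorities. Hence $\mathbb E\int e_i\,dP\le D^2/(m+1)$, and $T\le(\ln k+1)D^2/(m+1)$.

**The sampling bound on $T$.** The increments $a_i-a_{i-1}$ are nonnegative and sum to at most one. So $T\le\int\mathbb E[\max_ie_i(x)]\,dP(x)$.

Fix $x$ and $r>0$. Apply Lemma 3 with $A=B(x,r)$ and $u_i=\mathrm d(x,C_{i-1})^2$, declaring step $i$ live if $u_i>r^2$. In a live step, every $y\in A$ has $w(y)\ge u_i(1-\mathrm d(x,y)/r)^2$. We may therefore take
$$q=\int\big(1-\mathrm d(x,y)/r\big)_+^2\,dP(y)=\mathbb P\big[\mathrm d(x,y)/\Theta\le r\big],$$
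where $y\sim P$, and $\Theta$ is independent of $y$ with $\mathbb P[\Theta\ge v]=(1-v)^2$ on $[0,1]$.

If $\max_ie_i(x)>r^2$, then some step is a blank with no hit before it. This has probability at most $(1-q)^m$. Hence, for independent copies $(y_l,\Theta_l)$ of $(y,\Theta)$,
$$\mathbb E[\max_ie_i(x)]\le\mathbb E\Big[\min_{l\le m}\mathrm d(x,y_l)^2/\Theta_l^2\Big].$$

Form three disjoint groups of $\lfloor m/3\rfloor$ copies. In each group take the copy nearest to $x$, and among these three take the one with the largest $\Theta_l$. The choice of group and this largest value are independent of all the distances. Thus
$$T\le R(\lfloor m/3\rfloor)\;\mathbb E\big[\max(\Theta_1,\Theta_2,\Theta_3)^{-2}\big].$$
The last expectation equals $1+\int_0^1(2v-v^2)^3\,2v^{-3}\,dv=17/2$. □

## D Proof of Theorem 4

For a sample $S$, write $P_S$ for its empirical distribution and $\phi_C(S)$ for the error under $P_S$.

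**Lemma 4.** *Let $S$ consist of $24s$ independent samples from $\mathcal X$. There is a random variable $\Xi$ with $\mathbb E[\Xi]\le25R(s)$ such that $\phi_C\le100\,\phi_C(S)+\Xi$ for all $C$ simultaneously.*

*Proof.* Call a set of mass $p$ *deficient* if its empirical mass is below $p/2$. This happens with probability at most $(1-p)^s$. For $p\le15/16$, the Chernoff bound gives $e^{-3sp}\le(1-p)^s$. For $p>15/16$, at least half of the samples must miss the set, which has probability at most $2^{24s}(1-p)^{12s}\le(1-p)^s$.

Fix $r>0$ and build the standard greedy packing: scan the data points by decreasing $p(x,r)$, keeping $x$ if $B(x,r)$ is disjoint from all balls kept so far. Assign each $x$ to a kept point $y$ with $\mathrm d(x,y)\le2r$ and $p(y,r)\ge p(x,r)$. Let $Q_y$ be the set of points assigned to $y$, and let $T_y=Q_y\cup B(y,r)$. Each $T_y$ has diameter at most $4r$, and each point lies in at most two of these sets.

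Let $\xi(r)$ be the total mass of the sets $Q_y$ for which $T_y$ is deficient. Since $P(T_y)\ge p(x,r)$ for $x\in Q_y$, we have $\mathbb E[\xi(r)]\le\int(1-p(x,r))^s\,dP(x)$.

If some point of $Q_y$ is farther than $5r$ from $C$, then all of $T_y$ is farther than $r$ from $C$. Therefore
$$P\big[\mathrm d(x,C)>5r\big]\le4P_S\big[\mathrm d(x,C)>r\big]+\xi(r).$$
Integrate against $50r\,dr$ and set $\Xi=\int_0^\infty50r\,\xi(r)\,dr$. □

The lemma also gives HEURISTIC on $24s$ points an expected error of $\mathcal O(\log k)\phi^k_{OPT}+25R(s)$, although that method has to store its sample.

*Proof of Theorem 4(a).* The algorithm draws at most $3k\lceil s/k\rceil+24s\le30s$ samples and processes them one at a time, which gives the resource bounds.

Let $C$ be the output of line 1. Theorem 2 with $\Delta=k$ gives $\mathbb E[\phi_C]\le2R(s)+72\phi^k_{OPT}$. Let $S$ be the sample of line 2, $\hat C$ the final output, and $C^*$ an optimal solution for $\mathcal X$. By Minkowski's inequality, moving each point of $S$ to its nearest center in $C$ changes the square root of the error of any solution by at most $\sqrt{\phi_C(S)}$. Hence
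$$\sqrt{\phi_{\hat C}(S)}\le\sqrt{\phi_C(S)}+\sqrt\gamma\,\Big(\sqrt{\phi_C(S)}+\sqrt{\phi_{C^*}(S)}\Big).$$
Since $S$ is independent of $C$, it follows that $\mathbb E[\phi_{\hat C}(S)]=\mathcal O(\gamma)(\mathbb E[\phi_C]+\phi^k_{OPT})$. Now apply Lemma 4 to $\hat C$. □

*Proof of Theorem 4(b).* The bound $\phi^k_{OPT}$ is immediate. We may assume that $s$ distinct positions are read. Because the order is random, the points read form a uniform sample without replacement. Such a sample misses a ball of mass $p\le1/2$ with probability at least $(1-4p/3)^s\ge(1-p)^{2s}$. So the expected error is at least $\int_0^\infty J(r)\,2r\,dr$, where
$$J(r)=\int_{\{x:\,p(x,r)\le1/2\}}(1-p(x,r))^{2s}\,dP(x).$$

We claim that $\int(1-p(x,2r))^{2s+1}dP(x)\le2J(r)$. The points with $p(x,r)\le1/2$ contribute at most $J(r)$. If $p(x,r)>1/2$, then every $y\notin B(x,2r)$ has $p(y,r)<1/2$. For such an $x$ we get
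$$J(r)\ge(1-p(x,2r))\,2^{-2s}\ge(1-p(x,2r))^{2s+1},$$
so these points also contribute at most $J(r)$. Integrating the claim against $8r\,dr$ gives $R(2s+1)\le8\int_0^\infty J(r)\,2r\,dr$. □

## E Remaining Proofs

*Proof of Proposition 1.* Take $k$ atoms at pairwise distance one, so that $\phi^k_{OPT}=0$. One light atom has mass $p=L/m$ for a fixed integer $L$. The other atoms share the remaining mass equally. Let $m\to\infty$.

All uncovered atoms have the same value of $w$. While a heavy atom is uncovered, a step therefore picks the light atom with probability $\mathcal O(kp)$, and it is wasted with probability $o(1)$. So the first $k-1$ centers are the heavy atoms with probability $1-o(1)$. The remaining chains then miss the light atom with probability $(1-p)^{(t-k+1)m}$.

Thus $\mathbb E[\phi_{C_t}]\ge(1-o(1))\,p\,e^{-L(t-k+1)}$, whereas $R(\sigma m)=(1+o(1))\,p\,e^{-L\sigma}$. The limiting ratio is unbounded in $L$. □

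*Proof of Corollary 1.* Given $s$ samples, serve $x$ by the first sample in its own optimal cell. If there is none, serve it by the first sample overall. By (3), the first case contributes at most $2\phi^k_{OPT}$. The second case requires the other $s-1$ samples to miss the cell. Hence
$$R(s)\le2\phi^k_{OPT}+2\phi^1_{OPT}\,e^{-b(s-1)/k}.$$
For $s=(k+1)m$ this is at most $4\phi^k_{OPT}$. Apply Theorem 2 with $t=3k$ and $\Delta=k$, and Theorem 4(a). □

*Proof of Corollary 2.* Constants in this proof may depend on $P$ and $d$. We first derive the standard estimate $R(s)=\mathcal O(s^{-2/d})$. Place the origin in the support of $P$. For $l\ge1$, let $\mu_l$ be the mass of the shell $\{l-1\le\|x\|<l\}$, which decays exponentially in $l$.

For $r\le2l$, the shell splits into $\mathcal O((l/r)^d)$ sets of diameter at most $r$. A set of mass $\nu$ contributes at most $\nu(1-\nu)^s\le1/s$ to $\int(1-p(x,r))^s\,dP$. So these radii contribute to (1) at most
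$$\sum_l\int_0^\infty\min\big\{\mu_l,\ \mathcal O((l/r)^d/s)\big\}\,2r\,dr=\mathcal O\Big(s^{-2/d}\sum_ll^2\mu_l^{1-2/d}\Big)=\mathcal O(s^{-2/d}).$$
For $r>2l$, the ball $B(x,r)$ contains $B(0,r/2)$. With $y\sim P$, these radii contribute at most $4\,\mathbb E\|y\|^2\cdot\mathbb P[\|y\|>1]^{s-1}$ in total, which is exponentially small in $s$.

Zador's theorem (Graf and Luschgy, 2000, Theorem 6.2) states that $k^{2/d}\phi^k_{OPT}$ has a positive finite limit if $P$ has a finite moment of some order above two and a nonzero absolutely continuous part. Apply Theorem 2 to a run with $k$ centers, comparing against $\lfloor k/3\rfloor$ optimal centers and taking $\Delta=\lfloor k/3\rfloor$. As $k\to\infty$, uniformly in $m$,
$$\sqrt{\mathbb E[\phi_{C_k}]/\phi^k_{OPT}}\le\mathcal O(m^{-1/d})+6\cdot3^{1/d}+o(1).$$
Since $6\cdot3^{1/3}<9$, the claim follows. □
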